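# Buying Agents Without a Price Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buying agent must purchase one item before a deadline while the posted price fluctuates. We solve the robust version of this problem for arbitrary stationary price processes, with no independence, Markov, or mixing assumption. We consider three information regimes. In the first, the window has $k$ periods and the agent knows only the distribution of the lowest price in a period. We prove that a deterministic schedule of $k$ rising thresholds is exactly minimax optimal. In the worst case, an agent that knows the full law of the process and its infinite past pays just as much. In the second regime, the agent knows only price bounds. Its minimax regret against the hindsight low of one period is exactly $1/N(k)$ of the price range, where $N$ is the renewal function of the uniform distribution. This sequence begins $1/e,\ 1/(e^2-e)$ and behaves like $1/(2k+2/3)$. In the third regime, the benchmark is the hindsight low of the entire window, and window lengths are log-uniform on $[1,e^K]$. The minimax regret is then $(1+o(1))\log\log K/K$. It is attained by bidding the historical minimum plus a geometrically growing markup.

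## 1. Introduction

A consumer who delegates a purchase to a software agent supplies an item, a valuation, and a deadline. The agent can watch the posted price continuously and can usually retrieve a long price history. It rarely has a trustworthy model of how that history was generated.

Fu and Hu (2026) formulate this purchase-timing problem and solve it under three sets of assumptions. Two of them posit Poisson price adjustments with independent draws from a known or unknown distribution. The third allows any bounded path. On Amazon price histories, the Poisson policies perform well on average despite their stylized assumptions. The worst-case policy protects the lower tail but has the lowest win rate, and a rule that chooses among the models by statistical tests trails the best fixed policies. The authors list richer price dynamics among the open directions. These findings raise two questions. What can an agent guarantee from a price history without assuming anything about the dynamics? Can a better model of the dynamics improve that guarantee?

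We answer both questions for the class of all stationary price processes. Stationarity says that the seller's prices are not timed to the start of this consumer's window. It allows cycles, flash sales, autoregression, regime changes, and long memory. It also describes any fixed price history on which the window is placed at random.

Our first regime divides the window into $k$ periods, say days, and gives the agent the histogram of daily lows. The agent can then follow a *ladder*, which is a nondecreasing sequence of purchase thresholds fixed in advance. Our main theorem states that the best ladder is exactly minimax optimal, for every histogram and every $k$. Moreover, there are stationary processes with that histogram on which no policy improves on the ladder's guarantee by more than an arbitrarily small amount, even if it knows the law of the process. Thus no Bayesian scheme, forecast, or model-selection rule has a better guarantee. The result extends to histograms that change from day to day.

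The difficulty lies in the lower bound. Independent daily lows give the agent many separate chances. Identical daily lows let it observe the low on one day and buy at that price on the next. A worst-case process must remove both advantages while remaining stationary. We construct one from the dual of a linear program for the ladder.

Our second regime withholds the histogram. We obtain a sharp prophet inequality for every $k$, attained by a randomized ladder that solves a delay differential equation. The case $k=1$ recovers the regret and competitive ratio of Fu and Hu for a worst-case opening price. For $k=30$, the agent's expected price exceeds the average daily low by less than $1.65\%$ of the price range, whatever the stationary dynamics.

Our third regime compares the agent with the lowest price in its own window. For a single window length, stationarity does not reduce the classical regret of $1/e$. However, one price process cannot be difficult for many window lengths at once. We determine the rate, including the leading constant, at which regret vanishes as deadlines become more dispersed.

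**Table 1. Information Regimes and Guarantees (Price Range Normalized to One)**

| Agent's information | Criterion | Purchase policy | Minimax value |
|---|---|---|---|
| Law $\mu$ of a period's low | Expected cost | Deterministic ladder | $Q_k(\mu)$, defined in (2) |
| Price bounds | Regret against one period's low | Randomized ladder | $1/N(k)$ |
| Price bounds and one past window | Regret against the window's low, averaged over deadlines | Ladder anchored at the historical minimum | $(1+o(1))\log\log K/K$ |

All proofs are in the e-companion.

## 2. Literature Review

The first related stream is correlation-robust design, in which marginal distributions are known and dependence is adversarial (Carroll 2017). Bei et al. (2019) analyze sequential posted prices in this framework. Our elementary upper bound for ladders, Lemma 1, is the buyer-side form of the revenue bound for descending posted prices, and we do not claim it as new. Our contribution is the matching lower bound against adaptive, fully informed policies. In optimal stopping, Kleer and van Leeuwaarden (2022) observe that arbitrary correlation makes the robust problem trivial when the same information is given about each individual offer. Our information concerns the best of many offers in a period, which the agent cannot recognize when it appears. Kleer and Noordenbos (2025) study stopping when the law of the overall maximum is known, which corresponds to one period in our model.

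The second stream concerns prophet inequalities and online search. For arbitrarily dependent rewards in $[0,1]$, the sharp additive gap is $1/e$ (Hill and Kertz 1983). Related equalizing arguments appear in one-way trading (El-Yaniv et al. 2001), in robust pricing (Bergemann and Schlag 2008, Caldentey et al. 2017), and in the flash-sale construction of Fu and Hu (2026), which is our building block. Work on competition complexity gives the online player $k$ independent copies of the prophet's instance. A $(1-\varepsilon)$-approximation then requires $\Theta(\log\log(1/\varepsilon))$ copies for independent rewards (Brustle et al. 2022, 2024). It requires $\Theta(n+\log\log(1/\varepsilon))$ copies when each copy contains $n$ correlated rewards (Ezra and Garbuz 2024). We allow arbitrary dependence both within and across copies, and we find the exact additive loss for each $k$. The stationary prophet inequality of Kessel et al. (2021) is a different problem, with Poisson arrivals of goods and buyers.

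The third stream studies decisions from a single data sequence. Kohler and Walk (2013) construct stopping rules that converge to the optimal online value on every stationary ergodic process as the history grows. Our guarantees need at most one past window or a histogram. Averaging over time scales to overcome worst-case barriers is an idea from selective prediction (Drucker 2013, Qiao and Valiant 2019), and we use it in Section 6.

Finally, our proofs borrow several classical devices. The coupling in Lemma 2 is a discrete relative of martingale constructions with a prescribed maximum (Azéma and Yor 1979, Rogers 1993, Hobson 1998). Lemma 4 uses systematic sampling (Madow 1949). The lower bound in Section 6 superposes bursting bubbles of the kind studied by Blanchard and Watson (1982).

## 3. Shopping Environment

**Decision primitives.** The posted price $(P_t)_{t\in\mathbb R}$ takes values in $[p_L,p_U]$, where $p_L<p_U$. Its paths are right-continuous and piecewise constant, with finitely many changes in each bounded interval. We place no bound on the number of changes. The consumer has valuation $v>p_L$ and shopping window $[0,T]$. Set
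$$
a=\min\{v,p_U\},\qquad X_t=\frac{\min\{P_t,a\}-p_L}{a-p_L}\in[0,1],\qquad d=\frac{v-a}{a-p_L}.
$$
The surplus is $(v-P_t)^+=(a-p_L)(d+1-X_t)$. Maximizing surplus therefore amounts to minimizing the normalized price $X$, with which we work from now on. When $v\le p_U$, stopping at $X=1$ represents leaving without the item.

A *policy* is a stopping rule $\tau\in[0,T]$. Its decision at time $t$ may depend on the whole past $(X_u)_{u\le t}$ and on an independent random seed. For a given process, define
$$
W(T)=\inf_\tau \mathbb E[X_\tau],\qquad M(T)=\mathbb E\Big[\min_{0\le t<T}X_t\Big].
$$
Thus $W$ is the cost of an agent that knows the law of the process, and $M$ is the cost with hindsight.

**Price dynamics.** The process is *stationary* if its law is invariant under every real time shift. A fixed time is then almost surely not a change time, so including $t=T$ would not alter $M(T)$.

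The Poisson model of Fu and Hu in steady state is stationary, as are its Bayesian mixtures. The class also accommodates stock-outs, by setting $X_t=1$ while the item is unavailable. It accommodates substitutes with jointly stationary prices, by letting $X_t$ record the best available surplus.

The class also covers deterministic data. Take any price history of length $H$, repeat it periodically, and shift it by a uniform amount. The result is stationary. A window together with a look-back of length $T$ crosses the seam with probability at most $2T/H$. Up to this boundary effect, our upper bounds hold on every individual price history when the window starts at a uniformly random time.

## 4. Buying with a Histogram of Lows

Divide the window into $k$ equal half-open periods, and let $m_j$ be the lowest price in period $j$. In this section and the next, a period has unit length, so $T=k$.

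### 4.1. Ladder Policies

**Definition 1 (Ladder Policy).** Let $b_1\le\dots\le b_{k+1}$ with $b_{k+1}\ge1$. In period $j\le k$, the ladder policy buys as soon as $X_t\le b_j$. If this never happens, it stops at the deadline.

**Lemma 1 (Ladder Bound).** *On every path, the ladder policy satisfies*
$$
X_\tau\le b_1+\sum_{j=1}^k(b_{j+1}-b_j)\,\mathbf 1\{m_j>b_j\}.\tag{1}
$$

Each term in (1) involves only one period. If $m_j$ has law $\mu_j$, the best ladder therefore guarantees
$$
Q(\mu_1,\dots,\mu_k)=\min_{0\le b_1\le\dots\le b_k\le b_{k+1}=1}\Big\{b_1+\sum_{j=1}^k(b_{j+1}-b_j)\,\mu_j\big((b_j,1]\big)\Big\}.\tag{2}
$$
The minimum is attained because the objective is lower semicontinuous. Write $Q_k(\mu)$ when all $\mu_j$ equal $\mu$. In that case the objective equals $\mathbb E\lceil m\rceil_b$, where $m\sim\mu$ and
$$
\lceil x\rceil_b=\min\{b_j:b_j\ge x\}.
$$
The best ladder is thus the best way to round the daily low upward to $k$ chosen values or to $1$. For a histogram with $n$ support points, a shortest-path recursion finds it in $O(kn^2)$ operations.

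### 4.2. Optimal Buying Policy

Let $\mathcal S(\mu)$ be the class of stationary processes with $m_1\sim\mu$.

**Theorem 1 (Optimality of Ladders).** *For every law $\mu$ on $[0,1]$ and every $k\ge1$,*
$$
\min_\tau\ \sup_{X\in\mathcal S(\mu)}\mathbb E[X_\tau]\;=\;\sup_{X\in\mathcal S(\mu)}W(k)\;=\;Q_k(\mu).
$$
*Any ladder that attains $Q_k(\mu)$ is minimax optimal.*

In the middle expression, the agent chooses its policy after learning the law of the process. Such knowledge can be valuable on a particular process. The theorem shows that it has no worst-case value once the histogram is known.

**Example 1 (Uniform Lows).** If $\mu$ is uniform, the optimal ladder is $b_j=j/(k+1)$ and
$$
Q_k(\mu)=\frac12+\frac1{2(k+1)}.
$$
Neither of the obvious dependence structures is worst. With independent lows, the optimal cost tends to zero as $k$ grows. With identical lows, it equals $1/2$ for every $k\ge2$.

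### 4.3. Worst-Case Price Processes

Lemma 1 gives the upper bound in Theorem 1. The lower bound uses one flash sale per period, on a finite grid $\Gamma=\{x_0<\dots<x_n=1\}$ with $n\ge1$.

**Definition 2 (Flash-Sale Sequence).** Fix $\varepsilon\in(0,1)$ and grid-valued depths $(m_j)$. Sale $j$ displays the prices $x_{n-1},x_{n-2},\dots,m_j$ in turn, each for $\varepsilon/n$ units of time. The sale is empty if $m_j=1$. Outside sales, the price is $1$.

The agent cannot tell that a sale has reached its bottom until the sale is over. Its decision in each sale therefore amounts to a target $\theta\in\Gamma\cup\{-1\}$, where $-1$ means that it will not buy. We attach to sale $j$ a *continuation level* $g_j$, which governs the depth of the next sale. Define
$$
\ell_\theta(m,g)=\theta\,\mathbf 1\{m\le\theta\}+g\,\mathbf 1\{m>\theta\}.
$$
This is the cost of target $\theta$ when a miss is charged the continuation level. The next lemma links an old level $z$ to a new pair $(m,g)$ so that no target gains much over $z$.

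**Lemma 2 (One-Period Coupling).** *Let $z$ and $(m,g)$ be grid-valued, with $m\le g$. Let $c\ge0$ and*
$$
s(x)=c+\mathbb E\big[(g-x)\mathbf 1\{m>x\}\big]-\mathbb E\big[(z-x)^+\big].
$$
*Suppose that at every $x\in\Gamma$:*

*(a) $\mathbb P(m>x)\le\mathbb P(z>x)$;*

*(b) $s(x)\ge0$;*

*(c) $s(x)=0$ if $x<1$ and $\mathbb P(z=x)>0$.*

*Then there are a coupling of $z$ with $(m,g)$ and a function $e\ge0$ with $\mathbb E[e(z)]\le c$ such that*
$$
\mathbb E[\ell_\theta(m,g)\mid z]\ge z-e(z)\qquad\text{for every target }\theta.\tag{3}
$$

**Lemma 3 (Chaining).** *Suppose that sales occur at fixed times, and that the window contains sales $1,\dots,k$ and meets no others. For $j=1,\dots,k$, suppose that the law of $(m_j,g_j)$ given all earlier depths and levels depends only on $g_{j-1}$. Suppose also that (3) holds for $(z,m,g)=(g_{j-1},m_j,g_j)$ with a function $e\ge0$. Then*
$$
W(k)\ge\mathbb E[g_0]-\sum_{j=1}^k\mathbb E[e(g_{j-1})].
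$$

For stationarity, the old and new continuation levels must have the same law. The next lemma shows that this requirement costs the adversary nothing.

**Lemma 4 (Invariant Continuation Level).** *For every law $\mu$ on $\Gamma$, there are a grid-valued pair $m\le g$ with $m\sim\mu$ and a constant $c\ge0$ with the following properties. Conditions (a)–(c) hold when $z$ has the law of $g$, and*
$$
\mathbb E[g]-kc\ge Q_k(\mu).
$$

Iterating the coupling gives a stationary Markov chain of depths and levels, on which every policy pays at least $Q_k(\mu)$. A random phase and a rounding argument complete the proof of Theorem 1.

### 4.4. Extension: Time-Varying Histograms

Trends and promotional calendars make the law of the daily low depend on the day. Ladders remain exactly optimal in this setting.

**Theorem 2 (Arbitrary Histograms).** *Let $\mu_1,\dots,\mu_k$ be any laws on $[0,1]$, and let $X$ range over all price processes with $m_j\sim\mu_j$ for $j=1,\dots,k$. Then*
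$$
\min_\tau\sup_X\mathbb E[X_\tau]=\sup_X W(k)=Q(\mu_1,\dots,\mu_k).
$$

The optimal thresholds can be taken nondecreasing even when prices are expected to fall. A trend changes where the rungs are placed, but not the form of the policy.

## 5. Buying with Price Bounds Only

We now withhold the histogram and compare the agent with a prophet who buys at the lowest price of one period.

### 5.1. Randomized Ladders

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. For $\beta>0$, define
$$
N_\beta(t)=\sum_{i\ge0}\beta^{-i}\,\mathbb P(U_1+\dots+U_i\le t).
$$
The $i$th probability is at most $t^i/i!$ for $t\ge 0$, so the series converges. The function vanishes for $t<0$ and is continuous and strictly increasing on $[0,\infty)$. Conditioning on $U_1$ gives
$$
N_\beta(t)=1+\frac1\beta\int_{t-1}^tN_\beta(u)\,du,\qquad t\ge0.\tag{4}
$$
Hence $\beta N_\beta'(t)=N_\beta(t)-N_\beta(t-1)$ for almost every $t>0$. Solving on successive unit intervals yields
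$$
N_\beta(t)=\sum_{j=0}^{\lfloor t\rfloor}\frac{1}{j!}\Big(\frac{j-t}{\beta}\Big)^je^{(t-j)/\beta}.
$$
We write $N=N_1$. Then $N(t)$ is the expected number of uniform variables needed for their sum to exceed $t$.

**Definition 3 (Renewal Ladder).** Draw $U$ uniformly from $(0,1)$, and use the thresholds
$$
b_j=1-\frac{N_\beta(k-j+U)}{N_\beta(k)},\qquad j=1,\dots,k+1.
$$

**Theorem 3 (Sharp Prophet Inequality).** *For every $k\ge1$ and $\beta>0$, the renewal ladder satisfies*
$$
\mathbb E[1-X_\tau]\ \ge\ \beta\big(1-M(1)\big)-\frac{\beta}{N_\beta(k)}
$$
*on every stationary process. The constant cannot be improved, even by a policy that knows the law of the process:*
$$
\sup_{X\text{ stationary}}\Big\{\beta\big(1-M(1)\big)-\big(1-W(k)\big)\Big\}=\frac\beta{N_\beta(k)}.
$$

### 5.2. Minimax Regret and Competitive Ratio

**Corollary 1 (Exact Guarantees).** *Over stationary processes, and against the one-period prophet, the following hold whether or not the agent knows the law.*

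*(i) The minimax regret is $(a-p_L)/N(k)$.*

*(ii) If $v>p_U$, the optimal ratio of expected surpluses is the unique $\beta\in(0,1)$ satisfying $d(1-\beta)N_\beta(k)=\beta$. If $v\le p_U$, the optimal ratio is zero.*

**Table 2. Minimax Regret as a Fraction of $a-p_L$**

| Periods $k$ | 1 | 2 | 3 | 7 | 30 |
|---|---|---|---|---|---|
| $1/N(k)$ | 0.368 | 0.214 | 0.150 | 0.068 | 0.0165 |

For $k=1$ we have $N_\beta(1)=e^{1/\beta}$, and both parts reduce to the formulas of Fu and Hu (2026) with opening price $p_U$. The renewal theorem gives $N(k)=2k+2/3+o(1)$ (Feller 1971, Chapter XI). Matching the prophet to within $\varepsilon$ therefore requires $1/(2\varepsilon)+O(1)$ periods. With independent rewards, $O(\log\log(1/\varepsilon))$ periods suffice (Brustle et al. 2024).

## 6. Buying Under Heterogeneous Deadlines

We now give the prophet the agent's entire window. For a fixed window length, Corollary 1 with $k=1$ shows that the normalized minimax regret is $1/e$. The worst-case process holds one sale per window, so it is tailored to that length. An agent that serves many consumers faces many window lengths on the same price process.

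### 6.1. Anchored Ladders

**Definition 4 (Anchored Ladder).** Fix $\varepsilon\in(0,1)$ and $k\ge1$, and let $\rho=\varepsilon^{-1/k}$. For a window of length $T$, let $\underline X=\min_{-T\le t<0}X_t$. Use periods of length $T/k$ and the thresholds
$$
b_j=\underline X+\varepsilon\rho^{\,j-1},\qquad j=1,\dots,k+1.
$$

This rule modifies the historical-minimum baseline tested by Fu and Hu. It limits the look-back to one window and adds a markup that grows geometrically.

**Proposition 1 (Regret of the Anchored Ladder).** *On every stationary process and for every $T>0$,*
$$
\mathbb E[X_\tau]-M(T)\le\varepsilon+\rho\,\big(M(T/k)-M(2T)\big).
$$
*If $T$ is drawn independently of prices from a law $G$, the expected regret is at most*
$$
\varepsilon+\rho\sup_{x>0}G([x,2kx]).
$$

Regret can be large only at window lengths near which the hindsight price $M$ falls quickly. Because $M$ falls by at most one in total, such lengths are scarce on a logarithmic scale.

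### 6.2. Minimax Regret

Let $\log T$ be uniform on $[0,K]$, and let the agent know its own $T$.

**Theorem 4 (Regret Across Deadlines).** *There is an absolute constant $C$ such that the following hold for all sufficiently large $K$.*

*(i) With $\varepsilon=1/K$ and $k=\lceil\log K\,\log\log K\rceil$, the anchored ladder has expected regret at most*
$$
\frac{\log\log K+\log\log\log K+C}{K}
$$
*on every stationary process.*

*(ii) There is a stationary process with*
$$
\frac1K\int_1^{e^K}\big(W(T)-M(T)\big)\frac{dT}T\ \ge\ \frac{\log\log K-C}{K}.
$$

*The minimax regret is therefore $(1+o(1))\log\log K/K$, whether or not the agent knows the law.*

The process in part (ii) is a sum of many small bubbles on widely separated time scales. At each step, a bubble doubles or bursts with equal probability. Waiting for the burst gains nothing in expectation until the bubble reaches its cap, whereas the prophet usually finds a burst within a few steps.

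## 7. Conclusion

We have determined what a buying agent can guarantee when price dynamics are unrestricted apart from stationarity. Given the histogram of period lows, a fixed ladder is optimal, and knowledge of the dynamics cannot improve its guarantee. Given only price bounds, a renewal function determines the optimal regret and competitive ratio. Across dispersed deadlines, a ladder anchored at the historical minimum approaches the hindsight price at the optimal rate.

These are worst-case statements, and we have not tested the policies on data. The guarantees average over the opening price and treat prices as exogenous. Theorem 1 is exact for each choice of period length, but it does not say how to combine histograms for several period lengths. The bounds in Theorem 4 also differ by a lower-order term.

---

# E-Companion: Proofs

## EC.1. Proof of Lemma 1

Let $J$ be the first $j\le k$ with $m_j\le b_j$, and let $J=k+1$ if there is none. Then
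$$
X_\tau\le b_J=b_1+\sum_{j<J}(b_{j+1}-b_j).
$$
Every $j<J$ satisfies $m_j>b_j$, and the remaining terms in (1) are nonnegative. $\square$

## EC.2. Proof of Lemma 2

*The coupling.* Set
$$
p_l=\mathbb P(m=x_l),\qquad \nu_l=\mathbb P(z=x_l),\qquad \phi_l=\mathbb P(z>x_l)-\mathbb P(m>x_l),
$$
and $\phi_{-1}=0$. Condition (a) gives $\phi_l\ge0$, and $\phi_n=0$. Define
$$
w_l=\phi_l+\nu_l=\phi_{l-1}+p_l .
$$

Start a particle at $z$. At $x_l$, it halts with probability $p_l/w_l$ and moves to $x_{l-1}$ with probability $\phi_{l-1}/w_l$. By downward induction, it visits $x_l$ with probability $\nu_l+\phi_l=w_l$. In particular, it never visits a level with $w_l=0$. It therefore halts at $x_l$ with probability $p_l$.

Let $m$ be the halting point. Draw $g$ from its prescribed conditional law given $m$, using fresh randomness.

*The value of a target.* When $w_l>0$, let $h_l$ be the minimum over $\theta$ of the expectation of $\ell_\theta(m,g)$ for a particle started at $x_l$. Set $D_l=w_l(x_l-h_l)$. When $w_l=0$, set $D_l=0$. Write
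$$
u_l=\mathbb E[(g-m)\mathbf 1\{m=x_l\}]\ge0.
$$

From $x_l$, a target $\theta\ge x_l$ costs $\theta$. A target $\theta<x_l$ costs at least
$$
\frac{p_lx_l+u_l+\phi_{l-1}h_{l-1}}{w_l}.
$$
Terms multiplied by $\phi_{l-1}$ are omitted when $\phi_{l-1}=0$. It follows that
$$
0\le D_l\le\max\{0,\ \phi_{l-1}(x_l-h_{l-1})-u_l\}.\tag{EC.1}
$$

For $l\ge1$, write $\Delta=x_l-x_{l-1}$. Because all variables are grid-valued,
$$
\mathbb E[(g-x_l)\mathbf 1\{m>x_l\}]=\mathbb E[(g-x_{l-1})\mathbf 1\{m>x_{l-1}\}]-\Delta\,\mathbb P(m>x_{l-1})-u_l.\tag{EC.2}
$$
Likewise, $\mathbb E(z-x_l)^+=\mathbb E(z-x_{l-1})^+-\Delta\,\mathbb P(z>x_{l-1})$. Subtracting gives
$$
s(x_l)-s(x_{l-1})=\phi_{l-1}\Delta-u_l .
$$

We claim that $D_l\le s(x_l)$ for all $l$. If $\phi_{l-1}=0$, which includes the case $l=0$, then $D_l=0$ and (b) applies. Otherwise $w_{l-1}\ge\phi_{l-1}>0$, and induction gives
$$
\phi_{l-1}(x_l-h_{l-1})-u_l\le s(x_l)-s(x_{l-1})+D_{l-1}\le s(x_l).
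$$
Together with (EC.1) and (b), this proves the claim.

Set $e(x_l)=x_l-h_l$ on the support of $z$. Then $e\ge0$, and (3) holds by the definition of $h_l$. Since $\nu_l\le w_l$, condition (c) gives
$$
\mathbb E[e(z)]\le\sum_{l:\,\nu_l>0}D_l\le\sum_{l:\,\nu_l>0}s(x_l)\le s(1)=c.\qquad\square
$$

## EC.3. Proof of Lemma 3

Fix a policy. Let $\mathcal G_{j-1}$ be generated by its seed and by all depths and levels with index below $j$. This information determines the price path up to the start of sale $j$.

While sale $j$ lasts, the displayed prices follow a fixed schedule. Let $\theta_j$ be the price at which the policy would buy during that sale if it ran all the way to $x_0$. Set $\theta_j=-1$ if the policy would not buy during it or has already stopped. Then $\theta_j$ is $\mathcal G_{j-1}$-measurable. The policy buys during sale $j$ exactly when $m_j\le\theta_j$, and it then pays $\theta_j$.

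Let $C_j$ be the price paid if the policy buys during one of sales $1,\dots,j$, and let $C_j=g_j$ otherwise. In particular, $C_0=g_0$. If the policy bought during an earlier sale, then $C_j=C_{j-1}$. Otherwise $C_{j-1}=g_{j-1}$ and $C_j=\ell_{\theta_j}(m_j,g_j)$. In both cases, (3) and $e\ge0$ give
$$
\mathbb E[C_j\mid\mathcal G_{j-1}]\ge C_{j-1}-e(g_{j-1}).
$$
Stopping outside a sale costs $1\ge g_k$, so $X_\tau\ge C_k$. Taking expectations and summing over $j$ proves the lemma. $\square$

## EC.4. Proof of Lemma 4

Let $\Pi$ be the polytope of laws of grid-valued pairs $(m,g)$ with $m\sim\mu$ and $m\le g$. For such a law, put
$$
\psi(x)=\mathbb E[(g-x)^+\mathbf 1\{m\le x\}].\tag{EC.3}
$$
If $z$ has the law of $g$, then (a) holds and $s(x)=c-\psi(x)$. We take $c=\max_{l<n}\psi(x_l)$. Since $\psi(1)=0$, condition (b) holds as well.

*Step 1: Duality.* Let $y$ range over nonnegative vectors $(y_0,\dots,y_{n-1})$ with sum $k$. The minimax theorem for bilinear functions on polytopes gives
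$$
\max_{\Pi}\Big\{\mathbb E[g]-k\max_{l<n}\psi(x_l)\Big\}=\min_y\max_{\Pi}\Big\{\mathbb E[g]-\sum_{l<n}y_l\psi(x_l)\Big\}.\tag{EC.4}
$$

Fix $y$. Given $m=x_i$, the inner problem maximizes $g-\sum_{l=i}^{n-1}y_l(g-x_l)^+$ over grid points $g\ge x_i$. This function is concave in $g$, with slope $1-y_i-\dots-y_l$ on $(x_l,x_{l+1})$. Its maximum is
$$
x_i+\sum_{l=i}^{n-1}(x_{l+1}-x_l)\,(1-y_i-\dots-y_l)^+.\tag{EC.5}
$$

Partition $(0,k]$ into consecutive half-open intervals of lengths $y_0,\dots,y_{n-1}$. Draw $U$ uniformly from $(0,1)$. Select $x_l$ if its interval contains one of $U,U+1,\dots,U+k-1$. At most $k$ points are selected. Sorting them and padding with ones gives a random ladder $b$.

The probability that none of $x_i,\dots,x_l$ is selected is $(1-y_i-\dots-y_l)^+$. Hence (EC.5) equals $\mathbb E_U\lceil x_i\rceil_b$. Averaging over $m\sim\mu$ shows that the inner maximum in (EC.4) is at least $Q_k(\mu)$. Every maximizer of the left side therefore satisfies $\mathbb E[g]-kc\ge Q_k(\mu)$.

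*Step 2: Condition (c).* Among these maximizers, choose one that maximizes $\mathbb E[g^2]$. Suppose that for some $l<n$ we have $\psi(x_l)<c$ and $\mathbb P(m=x_i,g=x_l)>0$.

If $i=l$, move a small part of this mass to $(x_l,x_{l+1})$. Among the grid values of $\psi$, only $\psi(x_l)$ changes, and it remains below $c$. The mean of $g$ increases, which contradicts optimality.

If $i<l$, split a small part of this mass between $(x_i,x_{l-1})$ and $(x_i,x_{l+1})$ while preserving the mean of $g$. For $r\ne l$, the map $g\mapsto(g-x_r)^+$ is affine on $[x_{l-1},x_{l+1}]$. Again only $\psi(x_l)$ changes, so the new law is still a maximizer. It has a larger $\mathbb E[g^2]$, which contradicts our choice. Thus (c) holds. $\square$

## EC.5. Proof of Theorem 1

Lemma 1 gives $\sup_XW(k)\le\inf_\tau\sup_X\mathbb E[X_\tau]\le Q_k(\mu)$, with the last bound guaranteed by an optimal ladder. It remains to show that $\sup_XW(k)\ge Q_k(\mu)$.

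*Step 1: Finite support.* The case $\mu=\delta_1$ is trivial. Otherwise let $\Gamma=\operatorname{supp}\mu\cup\{1\}$. Lemmas 4 and 2 give a transition kernel from $g_{j-1}$ to $(m_j,g_j)$ that preserves the law of $g$. Let $(m_j,g_j)_{j\in\mathbb Z}$ be the corresponding stationary chain.

Start sale $j$ at time $j-1+U$, where $U$ is an independent uniform variable on $(0,1)$. The resulting price process is stationary. Given any value $U\le1-\varepsilon$, sale $j$ lies inside period $j$. Lemma 3 then bounds the cost of every policy below by $\mathbb E[g]-kc\ge Q_k(\mu)$. Hence
$$
W(k)\ge Q_k(\mu)-\varepsilon.
$$

*Step 2: The exact histogram.* Let $\mu^\varepsilon$ be the law of $\min_{[0,1)}X$ for this process. It equals $(1-\varepsilon)\mu+\varepsilon\tilde\mu$ for some law $\tilde\mu$ on $\Gamma$. If $\mu(\{1\})=0$, then sale $1$ is nonempty and starts in $[0,1)$, so $\tilde\mu(\{1\})=0$. Thus $\tilde\mu$ is always supported on $\operatorname{supp}\mu$.

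Let $p$ be the smallest atom of $\mu$, take $\varepsilon<p$, and set $\delta=\varepsilon/p$. Then $\mu^\varepsilon\le(1+\delta)\mu$. Therefore $\mu-(1-\delta)\mu^\varepsilon$ is a nonnegative measure of mass $\delta$.

With probability $\delta$, replace the process by a constant path drawn from this measure, normalized. The mixture belongs to $\mathcal S(\mu)$ and has $W(k)\ge Q_k(\mu)-\varepsilon-\delta$. Letting $\varepsilon\downarrow0$ proves the theorem for finite support.

*Step 3: General laws.* Let $1/\eta$ be an integer. Partition $[0,1]$ into the cells $[i\eta,(i+1)\eta)$ and $\{1\}$. Let $\mu'$ be obtained from $\mu$ by rounding down to the left endpoint of each cell.

Given a ladder $b$ that is feasible in (2), put $\hat b_j=\min\{b_j+\eta,1\}$. Then
$$
\hat b_1\le b_1+\eta,\qquad \hat b_{j+1}-\hat b_j\le b_{j+1}-b_j,\qquad \mu((\hat b_j,1])\le\mu'((b_j,1]).
$$
By (2), $Q_k(\mu')\ge Q_k(\mu)-\eta$.

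Let $X'$ be the process constructed for $\mu'$. For each $x\in\operatorname{supp}\mu'$, draw $\xi(x)$ once from $\mu$ conditioned on the cell of $x$, independently of $X'$. Set $\xi(1)=1$ and $X_t=\xi(X'_t)$.

The map $\xi$ is increasing, so $X\in\mathcal S(\mu)$. Moreover, $X\ge X'$, and any policy for $X$ is a randomized policy for $X'$. The optimal cost under $X$ is therefore at least the optimal cost under $X'$. Letting $\eta\downarrow0$ completes the proof. $\square$

## EC.6. Proof of Theorem 2

The upper bound is Lemma 1. The rounding argument in Step 3 of EC.5 applies period by period, with a separate map $\xi_j$ in period $j$ and $\xi_j(x)=x$ on cells of zero mass. We may therefore assume that all $\mu_j$ are supported on a common grid $\Gamma$.

For a grid-valued variable $g$ with quantile function $F^{-1}$, define
$$
A(q)=\int_{1-q}^1F^{-1}(u)\,du,\qquad q\in[0,1].
$$
This function is concave and piecewise linear, with $A(0)=0$. Its slopes are the atoms of $g$. Conversely, every such function with slopes in $\Gamma$ determines a law on $\Gamma$. For each $x$, the function $A(q)-qx$ is nondecreasing on $[0,\mathbb P(g>x)]$. It attains its overall maximum, $\mathbb E(g-x)^+$, at $q=\mathbb P(g>x)$.

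*Step 1: Backward construction.* We define the laws of $g_k,\dots,g_0$ through their functions $A_k,\dots,A_0$. Let $g_k=1$, so $A_k(q)=q$.

Given the law of $g_j$, let $g$ have this law. Couple it comonotonically with $m\sim\mu_j$, so that both are nondecreasing functions of one uniform variable. Define
$$
m'=\min\{m,g\},\qquad r(x)=\mathbb P(m'>x),\qquad R(x)=\mathbb E[(g-x)\mathbf 1\{m'>x\}].
$$
Comonotonicity gives
$$
r(x)=\min\{\mathbb P(m>x),\mathbb P(g>x)\},\qquad R(x)=A_j(r(x))-x\,r(x).\tag{EC.6}
$$
Set
$$
A_{j-1}(q)=\min_{x\in\Gamma}\{qx+R(x)\}.
$$
Since $R\ge0$ and $R(1)=0$, we have $A_{j-1}(0)=0$. Thus $A_{j-1}$ defines the law of $g_{j-1}$. Let $z$ have this law.

We verify the hypotheses of Lemma 2 for $z$ and $(m',g)$, with $c=0$. For every $x\in\Gamma$,
$$
\mathbb E(z-x)^+=\max_q\{A_{j-1}(q)-qx\}\le R(x).
$$
If $x$ is an atom of $z$, then $A_{j-1}(q)=qx+R(x)$ on an interval, so equality holds. This proves (b) and (c).

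By (EC.2), $R(x_{i+1})\le R(x_i)-(x_{i+1}-x_i)\,r(x_i)$. If $q<r(x_l)$, it follows that $qx_i+R(x_i)$ is strictly decreasing over $i=0,\dots,l+1$. The slope of $A_{j-1}$ therefore exceeds $x_l$ at almost every such $q$. Hence $\mathbb P(z>x_l)\ge r(x_l)$, which is (a).

Lemma 2 now gives a coupling with $\mathbb E[\ell_\theta(m',g)\mid z]\ge z$ for every $\theta$. Draw $m$ from its conditional law given $(m',g)$, using fresh randomness. By comonotonicity, each $\theta$ falls into one of two cases, up to null sets.

- If $\{g\le\theta\}\subseteq\{m\le\theta\}$, then $\ell_\theta(m,g)=\ell_\theta(m',g)$.
- If $\{m\le\theta\}\subseteq\{g\le\theta\}$, then $\ell_\theta(m,g)\ge g=\ell_{-1}(m',g)$.

Thus (3) holds for $(z,m,g)$ with $e=0$. Run these kernels forward from $g_0$, and place sale $j$ inside period $j$. Then $m_j\sim\mu_j$, and Lemma 3 gives
$$
W(k)\ge\mathbb E[g_0]=A_0(1).
$$

*Step 2: Comparison with ladders.* For $j\le k$ and $x\in[0,1]$, define
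$$
V_j(x)=\min_{x=b_j\le\dots\le b_{k+1}=1}\ \sum_{i=j}^k(b_{i+1}-b_i)\,\mu_i((b_i,1]).
$$
Set $V_{k+1}(1)=0$ and $V_{k+1}(x)=\infty$ for $x<1$. Let $B_j(q)=\min_x\{qx+V_j(x)\}$. Then $B_1(1)=Q(\mu_1,\dots,\mu_k)$ and $B_{k+1}=A_k$. Taking $b_{j+1}=b_j$ shows that $B_j\le B_{j+1}$.

We prove $A_{j-1}\ge B_j$ by backward induction. Assume $A_j\ge B_{j+1}$, and fix $q\in[0,1]$ and $x\in\Gamma$. Write $r=r(x)$.

If $q\le r$ or $r=\mathbb P(g>x)$, then (EC.6) and the stated properties of $A_j$ give $R(x)\ge A_j(q)-qx$. Hence
$$
qx+R(x)\ge A_j(q)\ge B_{j+1}(q)\ge B_j(q).
$$

Otherwise $r=\mu_j((x,1])<q$. Let $y$ attain $B_{j+1}(r)$. Then
$$
qx+R(x)\ge(q-r)x+ry+V_{j+1}(y).
$$
If $y\ge x$, the right side equals $qx+(y-x)r+V_{j+1}(y)$, which is at least $qx+V_j(x)\ge B_j(q)$. If $y<x$, the right side is at least $qy+V_{j+1}(y)\ge B_{j+1}(q)\ge B_j(q)$.

Minimizing over $x$ completes the induction. Therefore $W(k)\ge A_0(1)\ge Q(\mu_1,\dots,\mu_k)$. $\square$

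## EC.7. Proofs of Theorem 3 and Corollary 1

Write $Y(t)=N_\beta(t)/N_\beta(k)$ and $\gamma=Y(0)=1/N_\beta(k)$.

*The guarantee.* The values $1-b_j$ are $Y(U+i)$ for $i=-1,0,\dots,k-1$. Suppose that $1-x=Y(t)$ with $t\in[0,k]$. The largest point of $U+\mathbb Z$ not exceeding $t$ is uniform on $(t-1,t]$. By (4),
$$
\mathbb E_U\big[1-\lceil x\rceil_b\big]=\int_{t-1}^tY(u)\,du=\beta\,(Y(t)-\gamma).
$$
If $1-x<\gamma$, then $\lceil x\rceil_b=1$. Thus, for every $x\in[0,1]$,
$$
\mathbb E_U\big[1-\lceil x\rceil_b\big]=\beta\,(1-x-\gamma)^+.\tag{EC.7}
$$
Under stationarity, all period lows have the same law. Lemma 1 gives $\mathbb E[X_\tau]\le\mathbb E\lceil m_1\rceil_b$, and (EC.7) proves the inequality in the theorem.

*Sharpness.* Let $\sigma\in[0,k]$ satisfy $\mathbb P(\sigma\ge t)=Y(k-t)$ for all $t\ge0$. It has density $Y'(k-t)$ on $[0,k)$ and an atom of mass $\gamma$ at $k$. Set
$$
m=1-Y(\sigma),\qquad g=1-Y(\sigma-1).
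$$
Let $\mu$ be the law of $m$, and define $\psi$ by (EC.3). For $t\in[0,k]$,
$$
\psi(1-Y(t))=\mathbb E\big[(Y(t)-Y(\sigma-1))^+\big]-\mathbb E\big[(Y(t)-Y(\sigma-1))\mathbf 1\{\sigma<t\}\big].
$$
This function of $t$ is Lipschitz on $[0,k]$. Its derivative is almost everywhere
$$
Y'(t)\,\mathbb P(t\le\sigma<t+1)-\big(Y(t)-Y(t-1)\big)\,Y'(k-t).
$$
The delay equation gives $\mathbb P(t\le\sigma<t+1)=\beta Y'(k-t)$ and $Y(t)-Y(t-1)=\beta Y'(t)$. The derivative therefore vanishes, and $\psi$ equals a constant $c$ on $[0,1-\gamma]$. For $x\ge1-\gamma$, we have $\psi(x)=\mathbb E(g-x)^+\le c$.

Every ladder that is feasible in (2) satisfies
$$
\lceil m\rceil_b\ge g-\sum_{j=1}^k(g-b_j)^+\mathbf 1\{m\le b_j\}.\tag{EC.8}
$$
Indeed, if $\lceil m\rceil_b<g$, one term of the sum equals $g-\lceil m\rceil_b$. Taking expectations gives $Q_k(\mu)\ge\mathbb E[g]-kc$.

For the renewal ladder, (EC.8) is an equality. To see this, consider the unique point of $U+\mathbb Z$ in $(\sigma-1,\sigma]$. If it is nonnegative, exactly one threshold lies in $[m,g)$, and that threshold is $\lceil m\rceil_b$. If it is negative, then $\lceil m\rceil_b=g=1$ and the sum vanishes.

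The thresholds $b_1,\dots,b_k$ of the renewal ladder lie in $[0,1-\gamma]$. Its objective value is therefore $\mathbb E[g]-kc$ for every $U$, so it attains $Q_k(\mu)$. Since $1-m\ge\gamma$, identity (EC.7) gives
$$
1-Q_k(\mu)=\beta\,(1-\mathbb E[m]-\gamma).
$$
Theorem 1 supplies stationary processes with $M(1)=\mathbb E[m]$ and $W(k)$ arbitrarily close to $Q_k(\mu)$. This proves Theorem 3.

*The corollary.* Part (i) is the case $\beta=1$.

For part (ii), first suppose that $v>p_U$, so $d>0$. The function $d(1-\beta)N_\beta(k)$ decreases continuously from $\infty$ to $0$ on $(0,1]$. The equation therefore has a unique root. At this root, $d-\beta/N_\beta(k)=\beta d$, and Theorem 3 becomes
$$
d+\mathbb E[1-X_\tau]\ge\beta\,(d+1-M(1)).
$$
By sharpness, the two sides can be made arbitrarily close even for the informed optimal policy. Since $d+1-M(1)\ge d>0$, the optimal ratio is $\beta$.

If $v\le p_U$, then $d=0$. For each $\beta>0$, the extremal law has $1-\mathbb E[m]\ge\gamma>0$ and $1-Q_k(\mu)<\beta(1-\mathbb E[m])$. The optimal ratio is therefore at most $\beta$ for every $\beta>0$, so it is zero. $\square$

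## EC.8. Proof of Proposition 1

Let $\delta_j=\varepsilon\rho^{j-1}$, so that $\delta_{k+1}=1$. Let $t_j=jT/k$, and define
$$
\zeta_j=m_j-\min_{t_j-2T\le t<t_j}X_t\ge0 .
$$
The interval $[t_j-2T,t_j)$ contains $[-T,0)$, so $m_j-\underline X\le\zeta_j$. By stationarity, the variables $\zeta_j$ have a common law with mean $M(T/k)-M(2T)$. Also, $\mathbb E[\underline X]=M(T)$. Lemma 1 gives
$$
\mathbb E[X_\tau]\le M(T)+\varepsilon+\mathbb E\sum_{j=1}^k(\delta_{j+1}-\delta_j)\mathbf 1\{\zeta_1>\delta_j\}.
$$
If $J\le k$ is the largest index with $\delta_J<\zeta_1$, the sum is $\delta_{J+1}-\delta_1\le\rho\zeta_1$. If there is no such index, the sum is zero. This proves the first claim.

The function $M$ is nonincreasing with values in $[0,1]$. Its Stieltjes measure $\omega=-dM$ on $(0,\infty)$ therefore has mass at most one. By Fubini's theorem,
$$
\int\big(M(T/k)-M(2T)\big)\,G(dT)\le\int G([u/2,ku])\,\omega(du)\le\sup_{x>0}G([x,2kx]).\qquad\square
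$$

## EC.9. Proof of Theorem 4

*Part (i).* For the log-uniform law, $G([x,2kx])\le\log(2k)/K$. The stated parameters give $\rho\le\exp(1/\log\log K)$. By Proposition 1, $K$ times the expected regret is at most
$$
1+\exp(1/\log\log K)\log(2k)=\log\log K+\log\log\log K+O(1).
$$

*Part (ii).* Set
$$
n=\Big\lfloor\frac{K}{3\log K}\Big\rfloor,\qquad L=\Big\lfloor\tfrac14\log_2n\Big\rfloor,\qquad \Lambda=n^3,\qquad \eta=n^{-1/8},\qquad \alpha=\frac{1-\eta}{n}.
$$
Throughout, $K$ is sufficiently large.

*Step 1: The process.* Consider a Markov chain on $\{0,\dots,L\}$. From $j<L$, it moves to $j+1$ or to $0$ with equal probability. From $L$, it moves to $0$. Its stationary law is $\pi_j=\pi_02^{-j}$, with $\pi_0\ge1/2$. Assign the values
$$
f(0)=0,\qquad f(j)=\frac{\alpha2^j}{\pi_0L}\quad(1\le j\le L).
$$
The stationary mean of $f$ is $\alpha$. Its maximum is $\bar f=f(L)\le n^{-3/4}$.

For $i=0,\dots,n-1$, take independent two-sided stationary copies $J^i$ of the chain and independent uniform phases $U_i$. Define
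$$
B^i_u=f\big(J^i_{\lfloor u/\Lambda^i+U_i\rfloor}\big),\qquad X_u=\min\Big\{1,\sum_{i=0}^{n-1}B^i_u\Big\}.
$$
Component $i$ is constant on consecutive *steps* of length $\Lambda^i$. The process $X$ is stationary and has admissible paths. Fix $i$, a window length $T=t\Lambda^i$ with $3\le t\le L$, and a policy $\tau$.

*Step 2: The agent.* Condition on the seed, all phases, and all components other than $i$. The expected one-step change of $f(J^i)$ is nonnegative from every state below $L$. From state $L$, it equals $-f(L)$, and $\pi_Lf(L)=\alpha/L$.

There are at most $t+1$ transition times in $(0,T]$. For each such time $r$, the event $\{\tau\ge r\}$ is determined before the transition. Each transition therefore contributes at least $-\alpha/L$ to $\mathbb E[B^i_\tau-B^i_0]$. Hence
$$
\mathbb E[B^i_\tau]\ge\alpha\Big(1-\frac{t+1}L\Big).\tag{EC.9}
$$

*Step 3: The prophet.* Let $Z$ be the minimum of $B^i$ over its steps that lie entirely in $[0,T)$. There are at least $\lfloor t\rfloor-1$ such steps. The variable $Z$ is at most the value on the first of them, and it vanishes if the chain visits $0$ on any later one. Each transition avoids $0$ with probability at most $1/2$. Therefore
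$$
\mathbb E[Z]\le\alpha\,2^{-(\lfloor t\rfloor-2)}\le\alpha\,2^{3-t}.\tag{EC.10}
$$

Any $L+1$ consecutive steps of a component include one in state $0$. Every step of component $l+1$ contains at least $\Lambda-1\ge L+1$ whole steps of component $l$. By choosing nested steps, we find a time in the step that attains $Z$ at which all components $l<i$ vanish.

*Step 4: The slower components.* Let $S=\sum_{l>i}B^l_0$. Let $E$ be the event that $S\le1-\bar f$ and that no component $l>i$ has a transition time in $(0,T]$.

Hoeffding's (1963) inequality states that a sum of at most $n$ independent variables in $[0,\bar f]$ exceeds its mean by $x>0$ with probability at most $\exp(-2x^2/(n\bar f^2))$. Here $\mathbb E[S]\le1-\eta$ and $\eta-\bar f\ge\eta/2$. Hence
$$
\mathbb P(E^c)\le\exp\big(-n^{1/4}/2\big)+\sum_{r\ge1}L\Lambda^{-r}\le n^{-2}.
$$

On $E$, we have $X_\tau\ge S+B^i_\tau$, while Step 3 gives $\min_{[0,T)}X\le S+Z$. On $E^c$, the realized regret is almost surely nonnegative, and $B^i_\tau-Z\le1$. Combining these facts with (EC.9) and (EC.10) gives
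$$
W(T)-M(T)\ge\alpha\Big(1-\frac{t+1}L-2^{3-t}\Big)-n^{-2}.
$$

*Step 5: Summing over scales.* We have
$$
\int_3^L\Big(1-\frac{t+1}L-2^{3-t}\Big)\frac{dt}t\ge\log L-\log3-\frac43-\frac1{3\log2}\ge\log L-3.
$$
The ranges $[3\Lambda^i,L\Lambda^i]$, for $i=0,\dots,n-1$, are disjoint. They lie in $[1,e^K]$ because $\Lambda^n=e^{3n\log n}\le e^K$. Since $W\ge M$ at all other window lengths,
$$
\int_1^{e^K}\big(W(T)-M(T)\big)\frac{dT}T\ge(1-\eta)(\log L-3)-\frac{\log L}{n}=\log\log K-O(1).\qquad\square
$$
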